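\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Exact linear quadratic regulation of polytopic time-inhomogeneous\\ Markov jump linear systems by Riccati equations indexed by priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition probabilities of a Markov jump linear system are seldom known exactly, and they may drift. We study infinite-horizon minimax regulation when the transition matrix varies arbitrarily in a polytope, the state and the mode are measured, and the input weight is positive definite. Zacchia Lun, Abate and D'Innocenzo stated that the optimal cost is given by the coupled Riccati equations of the vertices. We show that for every polytope with more than one point this fails for some plant, and we solve the problem. A mean square detectable system can be stabilized uniformly over the uncertainty if and only if a system of Riccati equations, indexed by priors on vertex sequences, has a positive semi-definite solution. The bounded solution is then unique, its maximum over priors is the optimal cost, a stabilizing feedback attains this cost, and the finite-horizon costs converge to it exponentially. For these systems we also give semidefinite programs, of size exponential in a memory length $T$, whose controllers are exponentially stabilizing and whose excess cost is exponentially small in $T$. Examples show that every mixture of mode laws over a finite horizon is needed for some plant, and that exact optimality can rule out uniform exponential stability.
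\end{abstract}

\section{INTRODUCTION}
For a Markov jump linear system (MJLS) with a known transition probability matrix (TPM), linear quadratic regulation reduces to coupled algebraic Riccati equations (CAREs) \cite{costa}. In applications such as wireless control the TPM is estimated from data and changes with the environment. The polytopic time-inhomogeneous (PTI) model accounts for this by allowing any sequence of TPMs in a given polytope.

Stability of this model is well understood, through linear matrix inequalities (LMIs) \cite{lutz} and through the joint spectral radius \cite{stab}. Related work on control includes a recursive regulator for a penalized one-step criterion \cite{bueno}, distributionally robust predictive control \cite{schuurmans}, and cost bounds under arbitrary switching \cite{ninite}. The exact infinite-horizon problem was posed by Zacchia Lun, Abate and D'Innocenzo \cite{source}. Their Theorems 1 and 2 state that the optimal cost is the largest of the costs given by the CAREs of the vertices, and that the finite-horizon costs converge to this value.

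That formula is not correct. For a fixed input the worst TPM is a vertex, but the cost minimized over the input is concave in the TPM, so minimum and maximum cannot be exchanged over the vertices. Even optimizing over all TPM sequences does not repair the formula.

In this work we obtain the following results for measured state and mode and a positive definite input weight.
\begin{itemize}
\item For detectable systems, Theorem~\ref{th:main} gives a necessary and sufficient condition for solvability, the exact cost, an optimal stabilizing feedback and exponential convergence. Its stabilizability hypothesis is strictly weaker than that of \cite{source}. The cost formula survives without detectability (Corollary~\ref{cor:max}).
\item Theorem~\ref{th:sdp} gives finite-memory controllers by semidefinite programming. One of its error bounds is exponential in the memory. The other compares with a slightly more unstable plant and involves only the numbers of states and modes.
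\item Theorem~\ref{th:sharp} shows that the index set of our CAREs cannot be reduced for all plants at once. In particular, it refutes the vertex formula for every nontrivial polytope.
\end{itemize}

Least favourable priors go back to Wald \cite{wald}. The closest use of them that we know is by Li and Zhou \cite{lizhou}, who reduce robust Markov decision processes with a fixed unknown parameter to Bayesian ones. They assume bounded rewards and a finite or discounted horizon, and they obtain nearly optimal randomized strategies by regularization. Here the cost is unbounded and undiscounted, so its finiteness and closed-loop stability are the main issues. Other borrowed ideas are credited where they are used.

Section~\ref{sec:pb} states the problem and treats finite horizons. Section~\ref{sec:mss} defines stabilizability and detectability. Section~\ref{sec:care} solves the infinite-horizon problem, and Section~\ref{sec:sdp} constructs finite-memory controllers. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} concludes.

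\subsection{Notation}
Matrices are real or complex, $^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or induced norm. We abbreviate positive semi-definite as PSD. Inequalities between $N$-tuples of matrices, or between functions with such values, hold in the PSD order for each component and argument. The norm of such an object is the supremum of the norms of its matrices. The Dirac measure at $\sigma$ is $\delta_\sigma$, and $\mathbf 1$ is a vector of ones.

\section{PROBLEM STATEMENT}\label{sec:pb}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\quad z_k=C_{\theta_k}x_k+D_{\theta_k}u_k,
\end{equation}
with state of dimension $n$ and mode $\theta_k\in\mathbb M=\{1,\dots,N\}$. The following holds throughout.
\begin{assumption}
$C_i^*D_i=0$ and $D_i^*D_i\succ0$ for all $i$.
\end{assumption}

The initial condition $\phi=(x_0,p_0)$ consists of a state and a distribution $p_0=(p_i(0))_i$ of $\theta_0$. We write $\phi=(x,i)$ when $\theta_0=i$, and for an $N$-tuple $Y$ we put
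\[
\langle\phi,Y\rangle=\sum\nolimits_i p_i(0)\,x_0^*Y_ix_0 .
\]
Given $\phi$, a \emph{control} specifies $u_k$ as a function of the word $\theta_0\dots\theta_k$. This includes every deterministic causal feedback of states and modes.

\subsection{Polytopic time-inhomogeneous model}
The TPM at time $k$ is $\sum_{v=1}^V\lambda_v(k)P_v$, where the vertices $P_v=[p^{(v)}_{ij}]$ are known and the convex weights are not. Drawing vertex $v$ with probability $\lambda_v(k)$, independently for each $k$, gives the same law of the modes. Worst-case expectations can therefore be taken over vertex sequences.

It costs nothing to be more general. Let $\Sigma$ be a compact metric space of \emph{scenarios}, let $[p_{ij}(\sigma)]$ be a stochastic matrix continuous in $\sigma$, and let $S_{ij}:\Sigma\to\Sigma$ be continuous. Under scenario $\sigma=\sigma_0$,
\begin{gather*}
\Pr(\theta_{k+1}=j\mid\theta_0,\dots,\theta_k)=p_{\theta_kj}(\sigma_k),\\
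\sigma_{k+1}=S_{\theta_k\theta_{k+1}}\sigma_k .
\end{gather*}
The controller does not observe $\sigma$. Two cases matter here.
\begin{itemize}
\item In the \emph{PTI model}, $\Sigma$ is the set of sequences in $\{1,\dots,V\}$, $p_{ij}(\sigma)=p_{ij}^{(\sigma(0))}$, and $S_{ij}$ is the left shift.
\item In the \emph{reactive model} the TPM may depend on the past modes. Here $\Sigma$ is the set of maps from nonempty mode words to $\{1,\dots,V\}$, $p_{ij}(\sigma)=p_{ij}^{(\sigma(i))}$, and $(S_{ij}\sigma)(w)=\sigma(iw)$.
\end{itemize}
Both carry the product topology. The stability notions of \cite{source} refer to the first model, while its dynamic programming recursion suggests the second. Sections~\ref{sec:pb}--\ref{sec:care} apply to any $\Sigma$.

Let $\cP$ be the set of probability measures on $\Sigma$, called \emph{priors}. It is convex, and it is compact and metrizable in the weak topology. Put $\E_\mu=\int\E_\sigma\,d\mu$ and $p_{ij}(\mu)=\int p_{ij}\,d\mu$. When $p_{ij}(\mu)>0$, define the posterior $\tau_{ij}\mu$ by
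\begin{equation}\label{eq:bayes}
\int f\,d(\tau_{ij}\mu)=\frac{1}{p_{ij}(\mu)}\int p_{ij}(\sigma)f(S_{ij}\sigma)\,d\mu(\sigma).
\end{equation}
The map $\tau_{ij}$ is continuous where it is defined. Let $\mu_0=\mu$ and $\mu_{k+1}=\tau_{\theta_k\theta_{k+1}}\mu_k$. By Bayes' rule, given $\theta_0\dots\theta_k$, the later modes have the law that corresponds to prior $\mu_k$ and initial mode $\theta_k$.

\subsection{Finite-horizon optimal control}
For PSD terminal weights $Z=(Z_i)$, let
\begin{gather*}
J_T(\phi,u,\mu;Z)=\E_\mu\Big(\sum_{k<T}\|z_k\|^2+x_T^*Z_{\theta_T}x_T\Big),\\
\cJ_T(\phi;Z)=\inf_u\max_\sigma J_T(\phi,u,\delta_\sigma;Z).
\end{gather*}
For a function $Y$ from $\cP$ to PSD $N$-tuples, define
\begin{align}
\cE_i&=\sum\nolimits_{j:\,p_{ij}(\mu)>0}p_{ij}(\mu)\,Y_j(\tau_{ij}\mu),\nonumber\\
K_i(Y,\mu)&=-(D_i^*D_i+B_i^*\cE_iB_i)^{-1}B_i^*\cE_iA_i,\label{eq:K}\\
\cR(Y)_i(\mu)&=C_i^*C_i+A_i^*\cE_i\big(A_i+B_iK_i(Y,\mu)\big).\label{eq:R}
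\end{align}
Thus $x^*\cR(Y)_i(\mu)x$ is the minimum over $u$ of
\[
\|C_ix+D_iu\|^2+(A_ix+B_iu)^*\cE_i(A_ix+B_iu),
\]
and $\cR$ is monotone. If $Y$ is continuous, then so are $K(Y,\cdot)$ and $\cR(Y)$, because a term of $\cE_i$ tends to zero with $p_{ij}(\mu)$.

Backward induction gives
\begin{equation}\label{eq:dp}
\min_uJ_T(\phi,u,\mu;Z)=\langle\phi,\cR^T(Z)(\mu)\rangle ,
\end{equation}
where $\cR^T$ is the $T$-th iterate. The minimum is attained by the \emph{Bayes law} $u_k=K_{\theta_k}(\cR^{T-k-1}(Z),\mu_k)x_k$. The same holds if $Z$ is a function on $\cP$ and the terminal weight is $Z_{\theta_T}(\mu_T)$. For constant $Z$, the left side of \eqref{eq:dp} is a minimum of affine functions of $\mu$. Hence $\cR^T(Z)$ is concave in $\mu$ for the PSD order.

Call a word \emph{possible} if some scenario gives it positive probability, given its first letter. Fix a prior $\nu$ of full support. For $0<\eta<1$, let $\cP_\eta=(1-\eta)\cP+\eta\nu$. Every prior in $\cP_\eta$ gives positive probability to every possible word. On these words the gains of its Bayes law are therefore defined, and they are continuous on $\cP_\eta$.

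\begin{lemma}\label{lem:saddle}
Let $W$ and $Z$ be constant PSD $N$-tuples, and let $\mu$ maximize
\[
f(\pi)=\sum\nolimits_i\tr\big(W_i\,\cR^T(Z)_i(\pi)\big)
\]
over $\cP_\eta$. Let $x^*\Psi_i(\sigma)x$ be the cost $J_T$ of the Bayes law of $\mu$ under $\sigma$, starting from $(x,i)$. Then
\begin{equation}\label{eq:saddle}
\sum\nolimits_i\tr\big(W_i\Psi_i(\sigma)\big)\le\frac{f(\mu)}{1-\eta}\qquad\forall\sigma .
\end{equation}
Consequently,
\begin{equation}\label{eq:finite}
\cJ_T(\phi;Z)=\max_{\mu\in\cP}\langle\phi,\cR^T(Z)(\mu)\rangle .
\end{equation}
\end{lemma}
\begin{proof}
For $\mu'\in\cP_\eta$, let $g(\mu',\pi)$ be the same weighted trace for the Bayes law of $\mu'$ evaluated under the prior $\pi$. It is nonnegative, affine in $\pi$ and continuous in $\mu'$. Also $g(\mu',\pi)\ge f(\pi)$, with equality at $\pi=\mu'$.

Write $\mu=(1-\eta)\pi+\eta\nu$. For $0<t\le1$, the prior $\mu^t=\mu+t(1-\eta)(\delta_\sigma-\pi)$ lies in $\cP_\eta$. So
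\begin{align*}
f(\mu)&\ge g(\mu^t,\mu^t)\\
&\ge f(\mu)+t(1-\eta)\big[g(\mu^t,\delta_\sigma)-g(\mu^t,\pi)\big].
\end{align*}
The bracket is thus nonpositive. Letting $t\to0$ gives $g(\mu,\delta_\sigma)\le g(\mu,\pi)\le f(\mu)/(1-\eta)$, which is \eqref{eq:saddle}.

Taking $W_i=p_i(0)x_0x_0^*$ and $\eta\to0$ gives ``$\le$'' in \eqref{eq:finite}. The reverse inequality follows from \eqref{eq:dp}, since a maximum over scenarios dominates every average.
\end{proof}

\subsection{Infinite-horizon optimal control problem}
We call a control \emph{stabilizing} if
\begin{equation}\label{eq:stab}
\sup_\sigma\sum\nolimits_{k\ge0}\E_\sigma\big(\|x_k\|^2+\|u_k\|^2\big)<\infty .
\end{equation}
Then $\E_\sigma\|x_k\|^2\to0$ in every scenario. The problem is to find
\[
\cJ_\infty(\phi)=\inf_{u\text{ stabilizing}}\ \sup_\sigma\sum\nolimits_{k\ge0}\E_\sigma\|z_k\|^2
\]
and a control that attains it.

\section{MEAN SQUARE STABILIZABILITY}\label{sec:mss}
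We say that \eqref{eq:sys} is \textbf{stabilizable} if every $\phi$ admits a stabilizing control. In \cite{source} the control must have the form $u_k=K_{\theta_k}x_k$, which is strictly more demanding (Section~\ref{sec:two}).

We say that \eqref{eq:sys} is \textbf{detectable} if there are matrices $G_i$ and constants $\beta>0$, $0<\alpha<1$ such that $F_i=A_i+G_iC_i$ satisfy
\[
\E_\sigma\|F_{\theta_{k-1}}\cdots F_{\theta_0}\|^2\le\beta\alpha^k
\]
for all $k$, $\sigma$ and $\theta_0$. In the PTI model this is the joint spectral radius condition of \cite{source}. We use it only through the next estimate.

\begin{lemma}\label{lem:det}
If the system is detectable, there is $a>1$ such that, for all $\phi$, $u$, $\mu$ and $T$,
\[
\sum_{k=0}^T\E_\mu\|x_k\|^2\le a\Big(\|x_0\|^2+\sum_{k<T}\E_\mu\|z_k\|^2\Big).
\]
In particular, every control with finite worst-case cost is stabilizing.
\end{lemma}
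\begin{proof}
We have $x_{k+1}=F_{\theta_k}x_k+e_k$, where $e_k=B_{\theta_k}u_k-G_{\theta_k}C_{\theta_k}x_k$. By Assumption~1, both $\|e_k\|$ and $\|u_k\|$ are at most $h\|z_k\|$ for a constant $h$. Given $\theta_0\dots\theta_{t+1}$, the vector $e_t$ is known and the later modes follow a scenario in $\Sigma$. In the $L^2$ norm under $\sigma$ we therefore get
\[
\|x_k\|_{L^2}\le\sqrt\beta\Big(\alpha^{\frac k2}\|x_0\|+h\sum_{t<k}\alpha^{\frac{k-1-t}2}\|z_t\|_{L^2}\Big).
\]
Young's convolution inequality gives the claim under $\sigma$. Now integrate with respect to $\mu$.
\end{proof}

\section{COUPLED ALGEBRAIC RICCATI EQUATIONS}\label{sec:care}
\begin{definition}
The \textbf{prior-indexed CAREs} are the equations $X=\cR(X)$, where $X$ is a function from $\cP$ to PSD $N$-tuples. No regularity of $X$ is required.
\end{definition}

In the PTI model, the Dirac prior on the constant sequence $(v,v,\dots)$ is fixed by \eqref{eq:bayes}. At that prior the equations are the usual CAREs of $P_v$. The formula of \cite{source} keeps only these $V$ priors.

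\begin{theorem}\label{th:main}
Let the system be detectable. It is stabilizable if and only if the prior-indexed CAREs have a solution. In that case the following statements hold.

1) There is exactly one bounded solution $\hat X$, and it is continuous and concave. Put $c=\|\hat X\|$, $\kappa=a(1+c)$ and $\zeta=1-1/\kappa$. For every bounded PSD $Z$,
\begin{equation}\label{eq:conv}
-c\kappa\zeta^TI\preceq\cR^T(Z)-\hat X\preceq\|Z\|\kappa\zeta^TI .
\end{equation}

2) For every $\phi$,
\begin{equation}\label{eq:value}
\cJ_\infty(\phi)=\max_{\mu\in\cP}\langle\phi,\hat X(\mu)\rangle ,
\end{equation}
and for constant PSD $Z$,
\begin{equation}\label{eq:costconv}
-c\kappa\zeta^T\|x_0\|^2\le\cJ_T(\phi;Z)-\cJ_\infty(\phi)\le\|Z\|\kappa\zeta^T\|x_0\|^2 .
\end{equation}

3) For every $\phi$, the optimal cost is attained by a stabilizing feedback
\begin{equation}\label{eq:law}
\hat u_k=K_{\theta_k}(\hat X,\hat\mu_k)\,x_k .
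\end{equation}
Here $\hat\mu_0$ is a maximizer in \eqref{eq:value}, $\hat\mu_k$ is a function of $\theta_0\dots\theta_k$, and $\hat\mu_{k+1}=\tau_{\theta_k\theta_{k+1}}\hat\mu_k$ whenever the right side is defined. If each $p_{ij}$ is either identically zero or everywhere positive on $\Sigma$, any maximizer can serve as $\hat\mu_0$.
\end{theorem}
\begin{proof}
Assume that the system is stabilizable or that the CAREs have a solution. We derive 1)--3), which contain both properties. Let $X^T=\cR^T(0)$. This sequence is nondecreasing in $T$.

\emph{Step 1: a uniform bound.} For each $\mu$ the sequence $X^T(\mu)$ is bounded. Indeed, any solution of the CAREs dominates $X^T$ by monotonicity. If instead the system is stabilizable, then by \eqref{eq:dp} the number $x^*X_i^T(\mu)x$ is at most the worst-case cost of a stabilizing control from $(x,i)$.

Suppose that the bound is not uniform in $\mu$. Choose $T_m$ and $\pi_m$ with $\|X^{T_m}(\pi_m)\|\ge4^m$, and let $\pi=\sum_{m\ge1}2^{-m}\pi_m$. Concavity gives $X^{T_m}(\pi)\succeq2^{-m}X^{T_m}(\pi_m)$, contradicting boundedness at $\pi$. So $X^T$ increases to a bounded concave function $\hat X$. The sum defining $\cE_i$ is finite and $D_i^*D_i\succ0$, so we may pass to the limit in $X^{T+1}=\cR(X^T)$. This gives $\hat X=\cR(\hat X)$.

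\emph{Step 2: exponential convergence.} We use a Lyapunov argument of the kind applied to switched systems in \cite{zhang}. Fix $\mu$ and apply the Bayes law of horizon $T$ with terminal weight $Y$, where $Y=0$ or $Y=\hat X$. All its cost-to-go matrices are at most $cI$. Put $s_k=\sum_{t=k}^T\E_\mu\|x_t\|^2$. Lemma~\ref{lem:det}, applied conditionally on $\theta_0\dots\theta_k$, gives
\[
s_k\le\kappa\,\E_\mu\|x_k\|^2=\kappa(s_k-s_{k+1}).
\]
Thus $s_{k+1}\le\zeta s_k$, and
\[
\E_\mu\|x_T\|^2=s_T\le\kappa\zeta^T\|x_0\|^2 .
\]
Using the law for $Y=0$ in the problem with terminal weight $\hat X$ yields
\[
\hat X=\cR^T(\hat X)\preceq X^T+c\kappa\zeta^TI\preceq\cR^T(Z)+c\kappa\zeta^TI .
\]
Using the law for $Y=\hat X$ in the problem with terminal weight $Z$ yields the other half of \eqref{eq:conv}. Taking for $Z$ any bounded solution proves uniqueness. Taking $Z=0$ shows that $\hat X$ is a uniform limit of continuous functions. This proves 1).

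\emph{Step 3: an optimal feedback.} Let $\hat J$ be the right side of \eqref{eq:value}. By \eqref{eq:dp}, the worst-case cost of any control is at least $\langle\phi,X^T(\mu)\rangle$ for all $T$ and $\mu$. It is therefore at least $\hat J$.

For $T\ge2$, apply Lemma~\ref{lem:saddle} with $Z=0$, $\eta=1/T$ and $W_i=p_i(0)x_0x_0^*$. We obtain a prior $\mu^{(T)}$ whose Bayes law costs at most $\hat J/(1-1/T)$ over $T$ steps in every scenario. By concavity,
\[
\langle\phi,X^T(\mu^{(T)})\rangle\ge(1-1/T)\max_\pi\langle\phi,X^T(\pi)\rangle .
\]
Let $\mu^{(T)}_w$ be its posterior after a possible word $w$. There are countably many words and $\cP$ is compact. So, along a subsequence, $\mu^{(T)}\to\hat\mu_0$ and $\mu_w^{(T)}\to\hat\mu_w$ for every $w$. This is the construction of consistent beliefs in \cite{kreps}.

By the uniform convergence of $X^T$, the prior $\hat\mu_0$ maximizes \eqref{eq:value}. By continuity of $\tau_{ij}$, the limits obey \eqref{eq:bayes} whenever it is defined. On each possible word $w=i_0\dots i_k$,
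\[
K_{i_k}(X^{T-k-1},\mu_w^{(T)})\to K_{i_k}(\hat X,\hat\mu_w).
\]
Define \eqref{eq:law} with $\hat\mu_k=\hat\mu_{\theta_0\dots\theta_k}$. For fixed $t$ and $\sigma$, the cost of the first $t$ steps is continuous in finitely many gains. So it is at most $\hat J$ under $\hat u$. Letting $t\to\infty$ shows that $\hat u$ has worst-case cost at most $\hat J$, and Lemma~\ref{lem:det} shows that it is stabilizing. This proves \eqref{eq:value} and the optimality of \eqref{eq:law}. Now \eqref{eq:costconv} follows from \eqref{eq:finite} and \eqref{eq:conv}.

\emph{Step 4: choice of the maximizer.} Let $\mu$ be any maximizer, with posteriors $\mu_k$. Complete the square using the CAREs, and note that $\E_\mu\|x_k\|^2\to0$ under $\hat u$. For some $d>0$ we get
\[
\hat J\ge\sum_k\E_\mu\|z_k\|^2\ge\hat J+d\sum_k\E_\mu\|\hat u_k-K_{\theta_k}(\hat X,\mu_k)x_k\|^2 .
\]
So $\hat u$ agrees with the feedback built from $\mu$ on every word of positive $\mu$-probability. Under the hypothesis on the $p_{ij}$, these include all words that can occur from $\phi$.
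\end{proof}

For a polytope, the last hypothesis in 3) says that the vertices have the same zero pattern. The optimal controller is then an ordinary Bayes filter, started at a least favourable prior and followed by the gain \eqref{eq:K}.

Theorem 1 of \cite{source} does not assume detectability, so we also treat that case. The \emph{$\eps$-regularized} system has $\sqrt\eps\,x_k$ and $\sqrt\eps\,u_k$ appended to $z_k$. It satisfies Assumption~1. It is detectable, since its output matrices are injective and we can take $F_i=0$. Its stabilizing controls are those of \eqref{eq:sys}, so by \eqref{eq:stab} its optimal cost satisfies
\begin{equation}\label{eq:eps}
\cJ^\eps_\infty(\phi)\downarrow\cJ_\infty(\phi)\quad\text{as }\eps\downarrow0 .
\end{equation}

\begin{corollary}\label{cor:max}
If the system is stabilizable, the prior-indexed CAREs have a largest bounded solution $X^+$, and $\cJ_\infty(\phi)=\max_\mu\langle\phi,X^+(\mu)\rangle$.
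\end{corollary}
\begin{proof}
As $\eps\downarrow0$, the regularized solutions $\hat X^\eps$ decrease to a solution $X^+$. Any bounded solution $Y$ satisfies $Y\preceq\cR_\eps^T(Y)$, and the right side tends to $\hat X^\eps$ by \eqref{eq:conv}. So $Y\preceq X^+$.

By \eqref{eq:value} and \eqref{eq:eps}, $\langle\phi,X^+(\mu)\rangle\le\cJ_\infty(\phi)$ for all $\mu$. The sets $\{\mu:\langle\phi,\hat X^\eps(\mu)\rangle\ge\cJ_\infty(\phi)\}$ are nonempty, compact and nested. A common point of them gives equality.
\end{proof}

\section{FINITE-MEMORY CONTROLLERS}\label{sec:sdp}
The feedback \eqref{eq:law} may need unbounded memory. We now give finite constructions for the PTI model. Memory is used as in the path-dependent controllers of \cite{lee}.

A \emph{block law} $U$ of length $T\ge1$ sets $u_k=U_{\theta_0\dots\theta_k}x_0$ for $k<T$. Given terminal weights $Y$ and a vertex word $s\in\{1,\dots,V\}^T$, let $x^*\Psi_i(U,Y,s)x$ be its cost $J_T$ from $(x,i)$. Call $(U,Y)$ \emph{feasible} if
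\begin{equation}\label{eq:lmi}
Y_i\succ0,\qquad\Psi_i(U,Y,s)\prec Y_i\qquad\forall i,s,
\end{equation}
and put
\[
\bar\cJ_T(\phi)=\inf\{\cJ_T(\phi;Y):(U,Y)\text{ feasible}\}.
\]

This is a semidefinite program. To see it, write $x_k=\Phi_wx_0$ on the word $w=i_0\dots i_k$. Use the variables $Q_i=Y_i^{-1}$, $\tilde U_w=U_wQ_{i_0}$ and $\tilde\Phi_w=\Phi_wQ_{i_0}$. They obey the linear equations $\tilde\Phi_i=Q_i$ and $\tilde\Phi_{wj}=A_{i_k}\tilde\Phi_w+B_{i_k}\tilde U_w$. Let $M_w=C_{i_k}\tilde\Phi_w+D_{i_k}\tilde U_w$, and let $q_s(w)$ be the probability of $w$ under $s$, given $i_0$. After a congruence, \eqref{eq:lmi} reads
\[
\sum_{w:\,k<T}q_s(w)M_w^*M_w+\sum_{w:\,k=T}q_s(w)\tilde\Phi_w^*Q_{i_T}^{-1}\tilde\Phi_w\prec Q_i ,
\]
where the sums run over words starting with $i$. By Schur complements this is an LMI. In the same way, the condition that a control $u$ has $J_T\le t$ under $s$ is an LMI in $(u,Q,t)$. The size of the program is polynomial in $(NV)^T$ and the plant dimensions.

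Let $\cJ^\gamma_\infty$ denote the optimal cost of the \emph{scaled system} $(\sqrt\gamma A,\sqrt\gamma B,C,D)$. Scaling is equivalent to giving time $k$ the weight $\gamma^k$.

\begin{theorem}\label{th:sdp}
Consider the PTI model.

1) Let $(U,Y)$ be feasible. Apply any control $u$ for $T$ steps, and then restart $U$ from the current state every $T$ steps. Then $\E_\sigma\|x_k\|^2$ decays exponentially, uniformly in $\sigma$, and the worst-case cost is at most $\max_\sigma J_T(\phi,u,\delta_\sigma;Y)$. Hence
\[
\cJ_T(\phi;0)\le\cJ_\infty(\phi)\le\bar\cJ_T(\phi).
\]

2) If the system is stabilizable and detectable and $4n\kappa\zeta^T\le1$, then
\[
\bar\cJ_T(\phi)\le\cJ_\infty(\phi)+4nc\kappa\zeta^T\|x_0\|^2 .
\]

3) If $\gamma>1$, $\gamma^T>nN$ and the scaled system is stabilizable, then \eqref{eq:lmi} is feasible and
\[
\bar\cJ_T(\phi)\le\cJ_\infty^\gamma(\phi).
\]
Detectability is not needed here.
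\end{theorem}
\begin{proof}
1) There are finitely many strict inequalities, so $\Psi_i(U,Y,s)\preceq\rho Y_i$ for some $\rho<1$. Let $v_m=\E_\sigma(x_{mT}^*Y_{\theta_{mT}}x_{mT})$. For $m\ge1$,
\[
\sum\nolimits_{k=mT}^{(m+1)T-1}\E_\sigma\|z_k\|^2+v_{m+1}\le\rho v_m .
\]
Summing over $m$ gives the cost bound. Also $v_m$ decays geometrically, and within a block the states and inputs are bounded by a constant times $\|x_{mT}\|$.

2) Take $Y_i=yI$ with $y>4nc$. For each $i$, apply Lemma~\ref{lem:saddle} with $Z=Y$, $\eta=1/2$, $W_i=I$ and $W_j=0$ for $j\ne i$. Use the resulting Bayes law on the words starting with $i$. By \eqref{eq:saddle} and \eqref{eq:conv},
\[
\tr\Psi_i(U,Y,s)\le2n(c+y\kappa\zeta^T)\le2nc+y/2<y .
\]
So $(U,Y)$ is feasible. Apply \eqref{eq:costconv} and let $y\downarrow4nc$.

3) Fix $\eps>0$. Let $X$ and $\tilde\cR$ be the bounded solution and the Riccati map of the $\eps$-regularized scaled system. For a constant tuple $Y$, put $H(\mu,Y)=\tilde\cR^T(Y)(\mu)$. This depends on $\mu$ only through the law of the first $T$ vertices, so we regard $\mu$ as a point of a finite-dimensional simplex $\Delta$. The map $H$ is continuous, concave in $\mu$, monotone in $Y$, and at least $\eps I$.

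Let $\mu\otimes\pi$ be the prior that draws the first $T$ vertices from $\mu$ and, independently, the rest from $\pi\in\cP$. Its posterior after $T$ transitions is always $\pi$, so
\begin{equation}\label{eq:concat}
X(\mu\otimes\pi)=H(\mu,X(\pi)).
\end{equation}
Consider the set of constant tuples
\[
\mathcal Y=\{Y:\eps I\preceq Y\preceq X(\pi)\text{ for some }\pi\in\cP\}.
\]
It is nonempty. It is compact because $X$ is continuous, and convex because $X$ is concave. By \eqref{eq:concat}, each $H(\mu,\cdot)$ maps $\mathcal Y$ into itself.

Choose $\eta$ with $(1-\eta)\gamma^T>nN$, and let $\Delta_\eta$ be the image of $\cP_\eta$ in $\Delta$. On $\mathcal Y\times\Delta_\eta$, consider the correspondence
\[
(Y,\mu)\mapsto\{H(\mu,Y)\}\times\arg\max_{\mu'\in\Delta_\eta}\sum_i\tr\big(Y_i^{-1}H_i(\mu',Y)\big).
\]
Its domain is compact and convex, its graph is closed, and its values are nonempty and convex. By Kakutani's theorem \cite{kakutani} it has a fixed point $(Y,\mu)$.

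Apply Lemma~\ref{lem:saddle} to the regularized scaled system, with $Z=Y$ and $W_i=Y_i^{-1}$. Since $H(\mu,Y)=Y$, we have $f(\mu)=nN$. The cost matrices $\tilde\Psi_i(s)$ of the Bayes law thus satisfy
\[
\sum\nolimits_i\tr\big(Y_i^{-1}\tilde\Psi_i(s)\big)\le\frac{nN}{1-\eta}<\gamma^T ,
\]
and so $\tilde\Psi_i(s)\prec\gamma^TY_i$. Use the same feedback gains in \eqref{eq:sys}, and call the resulting block law $U$. The scaled cost has stage weights $\gamma^k\ge1$ and terminal weights $\gamma^TY$. Therefore
\[
\Psi_i(U,\gamma^TY,s)\preceq\tilde\Psi_i(s)\prec\gamma^TY_i ,
\]
and $(U,\gamma^TY)$ is feasible.

Choose $\pi$ with $Y\preceq X(\pi)$. The same comparison of costs, followed by \eqref{eq:finite} and \eqref{eq:concat}, gives
\begin{align*}
\bar\cJ_T(\phi)\le\cJ_T(\phi;\gamma^TY)&\le\max_{\mu'}\langle\phi,H(\mu',Y)\rangle\\
&\le\max_{\mu'}\langle\phi,X(\mu'\otimes\pi)\rangle .
\end{align*}
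By \eqref{eq:value}, the last term is at most the optimal cost of the regularized scaled system. Let $\eps\downarrow0$ and use \eqref{eq:eps}.
\end{proof}

The weights $Y_i^{-1}$ come from the equivalence theorem for optimal designs \cite{kiefer}. A dimension factor of the same kind appears in ellipsoidal bounds on the joint spectral radius \cite{blondel}.

Apply 2) to the regularized system, whose feasible pairs are also feasible for \eqref{eq:sys}. Together with 1), this shows that a PTI system is stabilizable if and only if \eqref{eq:lmi} is feasible for some $T$. Statement 3) fixes the memory in advance: any $T>\log(nN)/\log\gamma$ suffices, whatever the constants $c$ and $\kappa$ are.

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
All examples are real and use the PTI model.

\subsection{Every mixture of mode laws is needed}
Fix an initial mode $i$ and $T\ge1$. Let $q_\mu\in\mathbb R^{\mathbb M^T}$ be the law of $\theta_1\dots\theta_T$ under $\mu$, given $\theta_0=i$.

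\begin{theorem}\label{th:sharp}
For any vertices $P_1,\dots,P_V$ and any prior $\mu^\circ$, there are a stabilizable and detectable plant and an initial condition $\phi=(x_0,i)$ such that $\cJ_\infty(\phi)=1$ and
\[
\langle\phi,\hat X(\mu)\rangle=1\iff q_\mu=q_{\mu^\circ}.
\]
Moreover, for the gains given by the CAREs of any one vertex, every product of $T+1$ closed-loop matrices is zero.
\end{theorem}
\begin{proof}
Let $b>0$, and let $\Pi$ be the orthogonal projector onto $q_{\mu^\circ}^\perp$. The state has blocks $\xi^0\in\mathbb R$ and $\xi^t\in\mathbb R^{\mathbb M^{T-t+1}}$ for $1\le t\le T$. The input lies in $\mathbb R^{\mathbb M^T}$. In mode $j$, the output is $z=(\xi^T(j),u)$ and the next state is
\begin{gather*}
\xi^0_+=0,\qquad\xi^1_+=\xi^0\mathbf 1+b\Pi u,\\
\xi^{t+1}_+(w)=\xi^t(jw)\quad(1\le t<T).
\end{gather*}
Products of $T+1$ state matrices vanish, so the plant is stabilizable and detectable.

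The input $u_k$ affects only its own penalty and the first component of $z_{k+T}$. That component is the entry of $\xi^0_k\mathbf 1+b\Pi u_k$ indexed by $\theta_{k+1}\dots\theta_{k+T}$. Hence the optimal gain of a vertex reads only $\xi^0$. The closed loop then still maps each block into the next, which proves the last claim.

Start from $\xi^0=1$, with all other blocks zero. It is optimal to take $u_k=0$ for $k\ge1$, so
\begin{equation}\label{eq:ex}
\langle\phi,\hat X(\mu)\rangle=\min_u\Big\{\|u\|^2+\sum_wq_\mu(w)\big(1+b(\Pi u)_w\big)^2\Big\}.
\end{equation}
At $u=0$ this convex function has value $1$ and gradient $2b\Pi q_\mu$. The gradient vanishes exactly when $q_\mu=q_{\mu^\circ}$, because both are probability vectors. Finally, \eqref{eq:value} gives $\cJ_\infty(\phi)=1$.
\end{proof}

Suppose that the polytope has more than one point. Choose $i$ such that row $i$ is not constant on it, and take $T=1$. Choose $q_{\mu^\circ}$ to be a value of this row that differs from row $i$ of every vertex. Each vertex gain gives joint spectral radius zero, so the hypotheses of \cite[Theorems 1 and 2]{source} hold. Yet every vertex cost is less than $1$, while the optimal cost and the limit of the finite-horizon costs equal $1$. Both theorems therefore fail for this plant. They also fail in the reactive model, because $u=0$ costs exactly $1$ along every mode path.

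The error can be an arbitrarily large factor. Let $N=2$, let both rows of $P_1$ be $(1,0)$, and let both rows of $P_2$ be $(0,1)$. Let $\mu^\circ$ give mass $1/2$ to each of the two constant sequences. For $T=1$ the plant has three states, and \eqref{eq:ex} equals $2/(2+b^2)$ at both vertices.

For general $T$, take $b=2^T$ and any deterministic sequence of TPMs in the polytope. The probabilities of the words $1\dots1$ and $2\dots2$ have product at most $4^{-T}$. So one of them, say $w$, has probability at most $2^{-T}$. With $e_w$ the coordinate vector, the input $u=(2e_w-\mathbf 1)/b$ shows that \eqref{eq:ex} is at most $5\cdot2^{-T}$. Thus even a maximum of Riccati solutions over all TPM sequences can miss the optimal cost by an unbounded factor.

\subsection{Optimality can rule out exponential stability}
The optimal law in \cite{source} is also asserted to be exponentially stabilizing. This cannot be added to Theorem~\ref{th:main}, although by Theorem~\ref{th:sdp} such controls come arbitrarily close to the optimal cost.

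\begin{proposition}
There are a stabilizable and detectable scalar system and a $\phi$ for which no optimal control makes $\sup_\sigma\E_\sigma x_k^2$ decay exponentially.
\end{proposition}
\begin{proof}
Take four modes with stage cost $r_ix^2+u^2$, where $(A_i,B_i,r_i)$ equals
\[
(\tfrac12,0,1),\quad(2,1,1),\quad(\tfrac12,0,9),\quad(0,0,0)
\]
for $i=1,2,3,4$. Let $\omega=1/16$. The three vertices are
\begin{align*}
P_1&:\ p_{11}=p_{12}=p_{22}=\omega,\quad p_{33}=1,\\
P_2&:\ p_{11}=p_{22}=1,\qquad P_3:\ p_{12}=p_{22}=1,
\end{align*}
with all remaining mass sent to mode $4$. Let $x_0=1$ and $p_0=(\frac12,0,\frac12,0)$. The system is detectable with $F_i=0$. It is stabilized by the control $u^\circ$ that equals $-2x$ in mode $2$ and zero otherwise. Inputs outside mode $2$ only add cost, so we set them to zero.

Let $L_m(u)$ be the cost of the path that spends $m\ge1$ steps in mode $1$ and then stays in mode $2$. Let $L=\sup_mL_m$. Let $\ell(u)$ be the expected cost from mode $1$ under the constant sequence $P_1$.

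Let $t\le\infty$ be the first time at which a scenario does not use $P_1$. The cost from mode $3$ is $12-3\cdot4^{-t}$. For the cost from mode $1$ there are three cases.
\begin{itemize}
\item Over the scenarios with $t=0$, its supremum is $L$.
\item For $t=\infty$, it equals $\ell$.
\item For $1\le t<\infty$, it is at most $\ell+(t+1)\omega^tL$, because $\Pr(\theta_t\in\{1,2\}\mid\theta_0=1)=(t+1)\omega^t$.
\end{itemize}
Put $h=\max\{3+\ell,L\}$. For $t\ge1$ we have $6(t+1)\omega^t\le3\cdot4^{-t}$. So the worst-case cost is at least $(9+h)/2$, with equality when $L\le6$. Since $\ell(u^\circ)\le L(u^\circ)\le9/4$, an optimal control $u$ minimizes $h$, and the minimum $h^*$ lies in $[4,21/4]$.

Suppose that $L_m(u)<h^*$ for some $m$. The states $y_0=2^{-m},y_1,\dots$ on this path from time $m$ onward are bounded. They contribute
\[
\omega^m\sum\nolimits_{k\ge0}\omega^k\big(y_k^2+(y_{k+1}-2y_k)^2\big)
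\]
to $\ell$. If all derivatives with respect to $y_k$, $k\ge1$, vanished, we would have $2y_{k-1}=(1+5\omega)y_k-2\omega y_{k+1}$. This implies $2\sup|y_k|\le(1+7\omega)\sup|y_k|$, which is impossible. So a small change of one $y_k$, made through two inputs, lowers $\ell$ and keeps $L\le h^*$. The functions $\ell$ and $L$ are convex, and $L(u^\circ)<h^*$. A further small step toward $u^\circ$ therefore gives $h<h^*$, a contradiction.

Hence $L_m(u)=h^*\ge4$ for all $m$. The first $m$ stages of that path cost less than $4/3$, and some scenario gives the path probability $1/2$. Thus
\[
\sup_\sigma\sum\nolimits_{k\ge m}\E_\sigma\|z_k\|^2\ge4/3\qquad\forall m .
\]
As $\|z_k\|^2$ is at most a constant times $x_k^2+x_{k+1}^2$, uniform exponential decay is impossible.
\end{proof}

\subsection{Memory and the number of modes}\label{sec:two}
\emph{Mode-dependent gains do not suffice.} In $\mathbb R^3$, let $d_k=e_k-\frac13\mathbf 1$. Mode $0$ has $A=I$ and $B=\mathbf 1$. For $1\le j,k\le3$, mode $(j,k)$ has $A=\frac74d_ke_j^*$ and $B=0$. Allow all TPMs in which mode $0$ leads to the other modes and each of those returns to $0$.

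Since $\sum_kd_k=0$, any gain $K_0$ has $K_0d_k\ge0$ for some $k$. Alternating the modes $0$ and $(k,k)$ then multiplies $d_k$ by at least $7/6$ per cycle. On the other hand, after mode $(j,k)$ the state is a multiple of $d_k$. The input $-\frac14e_k^*x$ turns $d_k$ into a vector with entries $\pm\frac12$, so each cycle contracts the state by $7/8$. This system is stabilizable in our sense but not in that of \cite{source}.

\emph{The threshold in Theorem~\ref{th:sdp}.} Let $n=1$, $N\ge3$, $B_i=0$ and $A_N=0$, with stage cost $x^2+u^2$. For $i<N$ let $A_i^2=\rho(N-1)$, where $\rho^T=1/(N-1)$. For $v<N$, row $v$ of $P_v$ is uniform on $\{1,\dots,N-1\}$, and the other rows lead to mode $N$.

A nonzero $x_k$ requires $\theta_t=\sigma(t)$ for all $t\le k-2$. Hence $\E_\sigma x_k^2\le(N-1)^2\rho^kx_0^2$, and the scaled system is stable whenever $\gamma^T<N-1$. However, \eqref{eq:lmi} with $s=(i,\dots,i)$ requires $\rho^T\sum_{j<N}Y_j<Y_i$ for each $i<N$. Summing over $i$ gives a contradiction. So for $n=1$, $N\ge3$ and every $T$, the threshold $nN$ cannot be replaced by a number below $N-1$.

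\section{CONCLUSIONS}\label{sec:end}
For stabilizable and detectable PTI systems, Riccati equations indexed by priors give the exact minimax cost, an optimal stabilizing feedback and exponential convergence of the finite-horizon costs. The vertex equations give only a lower bound, which can be arbitrarily poor. The exact solution is infinite-dimensional, and the programs that approximate it grow exponentially with the memory. We have not determined whether the factor $n$ in Theorem~\ref{th:sdp} is necessary. Process noise and imperfect observation of the mode remain to be treated.

\begin{thebibliography}{99}
\bibitem{costa} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{lutz} C.~C. Lutz and D.~J. Stilwell, ``Stability and disturbance attenuation for a switched Markov jump linear system,'' arXiv:1411.5923, 2014.
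\bibitem{stab} Y. Zacchia Lun, A. D'Innocenzo and M.~D. Di Benedetto, ``Robust stability of polytopic time-inhomogeneous Markov jump linear systems,'' \emph{Automatica}, vol.~105, pp.~286--297, 2019.
\bibitem{bueno} J.~N.~A.~D. Bueno, L.~B. Marcos, K.~D.~T. Rocha and M.~H. Terra, ``Regulation of Markov jump linear systems subject to polytopic uncertainties,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~6279--6286, 2022.
\bibitem{schuurmans} M. Schuurmans and P. Patrinos, ``A general framework for learning-based distributionally robust MPC of Markov jump systems,'' arXiv:2106.00561, 2021.
\bibitem{ninite} L. Ninite, A. Banse, G.~O. Berger and R.~M. Jungers, ``Robust optimal control of arbitrarily switched systems: a path-complete framework,'' arXiv:2607.15055, 2026.
\bibitem{source} Y. Zacchia Lun, A. Abate and A. D'Innocenzo, ``Linear quadratic regulation of polytopic time-inhomogeneous Markov jump linear systems (extended version),'' arXiv:1903.03091, 2019.
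\bibitem{wald} A. Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{lizhou} P. Li and Z. Zhou, ``Robust Markov decision processes under static model uncertainty,'' arXiv:2612.16353, 2026.
\bibitem{zhang} W. Zhang, J. Hu and A. Abate, ``On the value functions of the discrete-time switched LQR problem,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{kreps} D.~M. Kreps and R. Wilson, ``Sequential equilibria,'' \emph{Econometrica}, vol.~50, 1982.
\bibitem{lee} J.-W. Lee and G.~E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol.~42, 2006.
\bibitem{kakutani} S. Kakutani, ``A generalization of Brouwer's fixed point theorem,'' \emph{Duke Math. J.}, vol.~8, 1941.
\bibitem{kiefer} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{blondel} V.~D. Blondel, Y. Nesterov and J. Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol.~394, 2005.
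\end{thebibliography}
\end{document}
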